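# FAITHFUL BY NECESSITY: THE FEATURE GEOMETRY THAT MAKES THE BEST MISTAKES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical classifier is judged by how far its mistakes land from the truth in a taxonomy $\mathcal T$. Many methods shape the feature space to shorten this distance, but they disagree on which geometry to aim for. We determine the optimal geometry for features perturbed by Gaussian noise. We measure severity by the proper-scoring version of tree distance, and compare encoders by the area under severity plotted against log signal-to-noise ratio. For every weighted taxonomy and every data distribution with informative inputs, exactly one encoder of a given energy minimizes this area, up to isometry. When inputs determine labels, it is the *$\mathcal T$-faithful* layout: each class collapses to a point, and squared distances are proportional to taxonomic distances. This yields a training objective with a learned head whose global minimizers are all faithful, at every regularization strength. For hard decisions, we prove that the faithful layout minimizes the area under TreeDist@1 up to a universal factor in energy. Finally, we show that the faithful nearest-prototype rule is optimal up to a universal constant under a Gaussian-width budget.

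## 1 INTRODUCTION

A *taxonomy* $\mathcal T$ is a tree with positive edge weights whose $K$ leaves are the classes of a prediction problem. Predicting $v$ when the truth is $u$ costs the length $d_{\mathcal T}(u,v)$ of the path between them. Many works try to lower this cost through feature geometry. They match inner products to tree similarities (Barz & Denzler, 2019), match distances to tree distances (Garnot & Landrieu, 2021; Zeng et al., 2023), or tune a family of angles (Liang & Davis, 2023).

Our starting point is the proposal of Anonymous (2026), who call class prototypes $f_1,\dots,f_K$ *$\mathcal T$-faithful* when

$$\|f_u-f_v\|^2=d_{\mathcal T}(u,v)\qquad\text{for all classes }u,v.\tag{1}$$

They support this choice with experiments and a picture: features of difficult inputs drift from their prototypes, and should meet similar classes first. The picture applies equally to any layout that keeps similar classes close. It does not say whether equation 1 is the right target. They also ask whether faithfulness can emerge with a learned head, and find two obstacles for the squared loss.

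Which geometry makes the best mistakes? To our knowledge, exact answers were known only without a hierarchy. The regular simplex uniquely maximizes accuracy in Gaussian noise among equal-norm layouts (Mulgund, 2026; Su et al., 2026). Tree-like geometry has been observed in language models (Park et al., 2025) and derived from symmetric co-occurrence statistics (Storan et al., 2026), but those results do not concern mistakes. In communication theory, sending a source uncoded is optimal for specially matched sources and channels (Gastpar et al., 2003), and unknown noise levels have been studied for Gaussian sources (Köken & Tuncel, 2017; Lev & Khina, 2023).

We model drift as Gaussian noise and obtain four results. **First,** equation 1 is exactly and uniquely optimal on average over noise levels, for every taxonomy and against every encoder in every dimension (§2). **Second,** training with injected noise removes both obstacles to learning the head (§3). **Third,** optimality extends to hard decisions up to a constant independent of the taxonomy and the class frequencies (§4). **Fourth,** we give a corresponding guarantee for the plain nearest-prototype rule (§5).

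The main tool is the known concavity of Gaussian-channel mutual information in the matrix signal-to-noise ratio (Lamarca, 2009; Payaró & Palomar, 2009; Reeves et al., 2018). Our observation is that mistake severity is a partial derivative of this function, and that the resulting tangent inequality integrates exactly over log noise levels.

## 2 Optimality of $\mathcal T$-Faithful Layouts

### 2.1 Motivation & Noise Model

Faithful prototypes always exist. Root $\mathcal T$ anywhere, and give $f_v$ the coordinate $\sqrt{w_e}$ on each edge $e$ of the path from the root to $v$ and zero elsewhere, where $w_e$ is the edge weight (cf. Dekel et al., 2004). These $K$ points are affinely independent.

Let $(X,Y)$ be an input and its class, with an arbitrary joint law on a standard Borel space. An *encoder* is a measurable map $g$ into some $\mathbb R^n$ with finite *energy*

$$P(g)=\mathbb E\|g(X)-\mathbb Eg(X)\|^2 .$$

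This is the quantity that weight decay on centered features penalizes. At signal-to-noise ratio $s>0$, the classifier head receives

$$h_s=g(X)+Z/\sqrt s,\qquad Z\sim N(0,I_n)\text{ independent of }(X,Y).\tag{2}$$

Noise with another covariance, and hence a Mahalanobis metric, reduces to this case by whitening.

A head that outputs class probabilities $q$ is charged the *resistance score*

$$\ell(q,y)=\sum_kq_k\,d_{\mathcal T}(k,y)-\tfrac12\sum_{k,l}q_kq_l\,d_{\mathcal T}(k,l)=\Big\|f_y-\sum_kq_kf_k\Big\|^2 .$$

Hilfiker et al. (2026) introduced it as the strictly proper version of tree distance. The best head outputs the posterior, and its risk is

$$S_g(s)=\mathbb E\big\|f_Y-\mathbb E[f_Y\mid h_s]\big\|^2=\tfrac12\,\mathbb E\,d_{\mathcal T}(Y,Y'),$$

where $Y'$ is sampled from the posterior. Thus $2S_g(s)$ is the average taxonomic distance from the truth to the head's probability mass.

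### 2.2 The Optimal Layout

**Definition 1.** The *faithful encoder* is $\eta(x)=\mathbb E[f_Y\mid X=x]$. We write $V=P(\eta)$ and assume $V>0$. The *excess area* of an encoder $g$ is

$$\mathcal A(g)=\int_0^\infty\big(S_g(s)-S_\eta(s)\big)\,\frac{ds}{s}.$$

When inputs determine labels, $\eta(X)=f_Y$. The measure $ds/s$ is the decibel axis. Up to a constant, it is the only weighting of noise levels that is unchanged by rescaling the features.

**Theorem 2.** *Fix any taxonomy and data distribution, and let $g$ be an encoder with $P(g)>0$.*

*(i) The excess area is well defined in $(-\infty,\infty]$, and*

$$\mathcal A(g)\ \ge\ V\log\frac{V}{P(g)}.$$

*In particular, $\mathcal A(g)\ge0$ whenever $P(g)\le V$.*

*(ii) Equality holds if and only if $g(X)$ is almost surely the image of $\eta(X)$ under an affine isometry followed by a scaling.*

*(iii) Suppose that $P(g)=V$, and that $g$ and $\eta$ are centered with squared norms at most $B$. Then, for independent inputs $X_1,X_2$,*

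$$\mathcal A(g)\ \ge\ \frac1{4B}\,\mathbb E\Big(\langle g(X_1),g(X_2)\rangle-\langle\eta(X_1),\eta(X_2)\rangle\Big)^2 .$$

We prove this in §B. The competitor need not collapse classes or respect the tree, and it gets its own best head at each noise level. When inputs determine labels, part (ii) therefore *derives* both within-class collapse and equation 1, up to scale.

Part (iii) prices departures from faithfulness. For balanced classes collapsed onto the centered rows of a matrix $M$, the penalty is $\|MM^\top-L_{\mathcal T}^\dagger\|_F^2/(4BK^2)$, with $L_{\mathcal T}$ the Kron-reduced Laplacian. This is the squared residual in the characterization of Anonymous (2026, Theorem 3).

**Is averaging needed, and is the gain large?** Multiplying an encoder's energy by $\gamma$ lowers its area by exactly $V\log\gamma$ (§B). Hence $e^{\mathcal A(g)/V}$ is the factor in energy that $g$ needs to draw level with $\eta$. The following comparison is proved in §E.

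**Proposition 3.** *Let the classes be balanced and determined by the input. Let $g$ collapse them onto a regular simplex of energy $V$.*

*(i) Unless all distances between distinct classes are equal, $S_g(s)<S_\eta(s)$ for all large $s$.*

*(ii) For the unit-weight taxonomy with two superclasses of size $K/2$, we have $\mathcal A(g)\ge\frac12\log\log K-O(1)$.*

So Theorem 2 cannot hold at each noise level separately. On average, however, the simplex of classical neural collapse (Papyan et al., 2020) can need $\Omega((\log K)^{1/3})$ times as much energy as the faithful layout.

## 3 A Training Objective with a Learned Head

Anonymous (2026) identify two obstacles to learning a faithful head with the squared loss. The targets must be tuned to the regularization strength, and the learned rule acquires class-dependent offsets. Theorem 2 suggests training on noisy features instead. As in their analysis, we treat the encoder as unconstrained. With a learned linear head $(W,b)$, define

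$$\mathcal J_\lambda(g,W,b)=\int_0^\infty\Big(\mathbb E\,\ell\big(\operatorname{softmax}(s(Wh_s+b)),Y\big)-S_\eta(s)\Big)\frac{ds}{s}+\lambda\,\mathbb E\|g(X)\|^2 .$$

The subtracted term does not depend on the parameters and only keeps the optimal value finite.

**Corollary 4.** *Let the classes be balanced and determined by the input, and let $n\ge K-1$. For every $\lambda>0$, the objective $\mathcal J_\lambda$ attains its minimum. Every minimizer has $g(X)=m_Y$ almost surely, with*

$$\lambda\|m_u-m_v\|^2=d_{\mathcal T}(u,v).$$

*Up to terms shared by all classes, its head is $w_k=m_k$ and $b_k=-\frac12\|m_k\|^2$.*

See §B for the proof. The learned classifier is a faithful nearest-prototype rule for the metric $\lambda I$, without offsets. Regularization changes its scale but not its shape.

## 4 Hard Decisions

Benchmarks report TreeDist@$k$, the average distance from the truth to $k$ distinct predicted classes. Let $R^k_g(s)$ be its least expected value over all rules that see $h_s$. It is attained by ranking classes by posterior risk (Karthik et al., 2021). By equation 1, this returns the $k$ faithful prototypes nearest to $\mathbb E[f_Y\mid h_s]$.

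We have $S_g\le R_g^1\le2S_g$, but a factor of two in height is an infinite area, so Theorem 2 does not transfer directly. We bound the area only where a competitor is ahead, giving $\eta$ no credit elsewhere. Note that $R_\eta^k(\gamma s)$ is the performance of the faithful encoder with $\gamma$ times its energy.

**Theorem 5.** *Fix any taxonomy and data distribution. Let $P(g)\le V$ and $\gamma\ge1$.*

*(i) For every $1\le k\le K$,*

$$\int_0^\infty\Big(\sqrt{R^k_\eta(\gamma s)}-\sqrt{R^k_g(s)}\Big)_+^2\,\frac{ds}s\ \le\ 2V\log(1+1/\gamma).$$

*(ii) If inputs determine labels, then*

$$\int_0^\infty\big(R^1_\eta(\gamma s)-R^1_g(s)\big)_+\,\frac{ds}s\ \le\ 650\,V\gamma^{-1/5}.$$

*In that case there is a universal $\gamma_0$ with $\int_0^\infty\big(R_g^1(s)-R^1_\eta(\gamma_0s)\big)\frac{ds}s\ge0$.*

The proof is in §C. In part (ii), the risk of the best constant prediction lies between $V$ and $2V$, so the bound is relative to chance level. It does not depend on the number of classes, the depth, the weights or the class frequencies. The regular simplex satisfies neither bound (§E).

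## 5 A Nearest-Prototype Perspective

The heads above know the noise level. The classifier of Anonymous (2026) simply returns the prototype nearest to $h_s$. This rule is also nearly optimal if we measure a layout $M=(m_k)$ by its Gaussian width $\omega(M)=\mathbb E\max_k\langle m_k,Z\rangle$ and weight amplitudes $\sqrt s$ uniformly. For decision rules $\psi=(\psi_s)$, define the area on the worst class,

$$\mathcal W(M,\psi)=\max_y\int_0^\infty\mathbb E\,d_{\mathcal T}\big(y,\psi_s(m_y+Z/\sqrt s)\big)\,d\sqrt s .$$

**Theorem 6.** *There is a universal $c>0$ with the following property. For every taxonomy, the faithful layout $F=(f_k)$ with the nearest-prototype rule has $\mathcal W=2\omega(F)$. Every layout $M$ with $\omega(M)\le\omega(F)$ has $\mathcal W(M,\psi)\ge c\,\omega(F)$ for all rules $\psi$.*

The first assertion is an identity of Zadik (2026), read through equation 1. Pathak & Zhivotovskiy (2026) prove a closely related identity. Our addition is the comparison with other layouts (§D).

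## 6 Discussion and Conclusions

Faithfulness was proposed as a design principle. Under Gaussian drift it is the unique solution of the design problem, and a learned head recovers it. Only Theorem 5(ii) needs $d_{\mathcal T}$ to come from a tree. Theorems 2, 5(i) and 6 and Corollary 4 hold with the same proofs for effective resistance on any connected graph.

**Limitations.** Our results concern population risks and global minimizers under equation 2. Errors of real encoders need not be Gaussian. Exact optimality is proved for the resistance score and the weighting $ds/s$. For hard decisions we prove optimality only up to constants, and the $\gamma_0$ from our proof is far too large to guide practice. Corollary 4 regularizes features and does not model weight decay inside the backbone or head.

**Future work.** The best value of $\gamma_0$ is open. So is the optimal layout in a prescribed dimension below $K-1$, where exact faithfulness is impossible.

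## REFERENCES

Anonymous. Faithful by construction: Hierarchy-aware decision rules for better mistakes. Under review at ICLR 2027, 2026.

B. Barz and J. Denzler. Hierarchy-based image embeddings for semantic image retrieval. *WACV*, 2019.

C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

O. Dekel, J. Keshet, and Y. Singer. Large margin hierarchical classification. *ICML*, 2004.

V. Sainte Fare Garnot and L. Landrieu. Leveraging class hierarchies with metric-guided prototype learning. *BMVC*, 2021.

M. Gastpar, B. Rimoldi, and M. Vetterli. To code, or not to code: Lossy source-channel communication revisited. *IEEE Trans. Inf. Theory*, 49(5), 2003.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51(4), 2005.

L. Hilfiker, N. Cincera Brack, and M. Sterchi. Strictly proper scoring rules for node selection tasks on graphs. arXiv:2611.03274, 2026.

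S. Karthik, A. Prabhu, P. K. Dokania, and V. Gandhi. No cost likelihood manipulation at test time for making better mistakes in deep networks. *ICLR*, 2021.

E. Köken and E. Tuncel. On minimum energy for robust Gaussian joint source-channel coding with a distortion-noise profile. *ISIT*, 2017.

M. Lamarca. Linear precoding for mutual information maximization in MIMO systems. *ISWCS*, 2009.

O. Lev and A. Khina. Energy-limited joint source–channel coding of Gaussian sources over Gaussian channels with unknown noise level. *Entropy*, 25(11), 2023.

T. Liang and J. Davis. Inducing neural collapse to a fixed hierarchy-aware frame for reducing mistake severity. arXiv:2303.05689, 2023.

J. Liu, R. van Handel, and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2, 2020.

A. Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

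V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117(40), 2020.

K. Park, Y. J. Choe, Y. Jiang, and V. Veitch. The geometry of categorical and hierarchical concepts in large language models. *ICLR*, 2025.

R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 55(8), 2009.

G. Reeves, H. D. Pfister, and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.

L. Storan, A. Tolias, and N. Miolane. Group-invariant statistics determine embedding geometry. arXiv:2610.00647, 2026.

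M. Su, K. Yang, H. Xu, and C.-L. I. The equality cases of the weak simplex conjecture. arXiv:2608.19093, 2026.

I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

S. Zeng, R. Tachet des Combes, and H. Zhao. Learning structured representations by embedding class hierarchy. *ICLR*, 2023.

## A Gaussian Channels & Related Notions

Logarithms are natural. We use four known facts.

**Derivatives of information** (Guo et al., 2005; Payaró & Palomar, 2009; Reeves et al., 2018). For a square-integrable random vector $T$, the map $\Sigma\mapsto I(T;\Sigma^{1/2}T+Z)$ is twice differentiable on positive-definite matrices. Let $C$ be the posterior covariance of $T$. The first two derivatives in a symmetric direction $\Delta$ are

$$\tfrac12\,\mathbb E\operatorname{tr}(C\Delta)\qquad\text{and}\qquad-\tfrac12\,\mathbb E\operatorname{tr}(C\Delta C\Delta).\tag{3}$$

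**Frullani's formula.** For bounded monotone $\varphi$ and $c>0$,

$$\int_0^\infty\big(\varphi(s)-\varphi(cs)\big)\frac{ds}s=\big(\varphi(0^+)-\varphi(\infty)\big)\log c.\tag{4}$$

**Reverse hypercontractivity** (Borell, 1982). For independent standard Gaussian vectors $Z_1,Z_2$ and measurable $0\le\varphi\le1$,

$$\mathbb E\log\mathbb E\Big[\varphi\Big(\tfrac{Z_1+Z_2}{\sqrt2}\Big)\,\Big|\,Z_1\Big]\ \ge\ 2\log\mathbb E\sqrt{\varphi(Z_1)}\ \ge\ 2\log\mathbb E\varphi(Z_1).\tag{5}$$

**Width and integrated error** (Zadik, 2026, Proposition 2.3, and §3 with Theorem 1.1). For a finite layout $M$ and any true class, the mean squared error of the nearest-prototype estimate integrates against $d\sqrt s$ to $2\omega(M)$. For a prior $\pi$, put

$$\mathcal Z_\pi(M)=\int_0^\infty\mathbb E\big\|m_Y-\mathbb E[m_Y\mid m_Y+Z/\sqrt s]\big\|^2\,d\sqrt s .$$

Then, for a universal $c_0>0$,

$$c_0\,\omega(M)\ \le\ \sup_\pi\mathcal Z_\pi(M)\ \le\ 2\omega(M).\tag{6}$$

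## B Proof of Theorem 2 and Corollary 4

### B.1 A Lemma Comparing Two Encoders

Let $U,G$ be centered, square-integrable random vectors on a common probability space. For $a,b\ge0$, observe

$$O_{a,b}=(\sqrt a\,U+Z,\ \sqrt b\,G+Z')$$

with independent standard Gaussian noises. Put $I(a,b)=I(U,G;O_{a,b})$, $I_U(s)=I(s,0)$ and $I_G(s)=I(0,s)$. Let $\operatorname{mmse}_U(a,b)=\mathbb E\|U-\mathbb E[U\mid O_{a,b}]\|^2$, and define $\operatorname{mmse}_G$ likewise.

Given $O_{a,b}$, draw four independent samples $(U_i,G_i)$ from the posterior, and set

$$\Xi=\langle U_1-U_2,U_3-U_4\rangle-\langle G_1-G_2,G_3-G_4\rangle,\qquad Q(a,b)=\tfrac14\,\mathbb E\,\Xi^2\ge0 .$$

**Lemma 7.** *We have $I_G'(s)=\frac12\operatorname{mmse}_G(0,s)$, and $I_G(s)/s$ is nonincreasing, with limits $\frac12\mathbb E\|G\|^2$ at $0$ and $0$ at $\infty$. The analogous statements hold for $U$. For every $s>0$,*

$$\operatorname{mmse}_U(0,s)=\frac2s\big(I_U(s)-I_G(s)\big)+2I_G'(s)+s\int_0^1(1-\theta)\,Q\big(\theta s,(1-\theta)s\big)\,d\theta.\tag{7}$$

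*Proof.* By equation 3, $\nabla I=\frac12(\operatorname{mmse}_U,\operatorname{mmse}_G)$ for $a,b>0$. We first extend this to the boundary.

Raising $(a,b)$ by $(\alpha,\beta)$ is equivalent to adding a conditionally independent observation $O_{\alpha,\beta}$. This adds at most $\frac12(\alpha\mathbb E\|U\|^2+\beta\mathbb E\|G\|^2)$ nats, so $I$ is Lipschitz. By Pinsker's inequality, the expected total variation between the old and new posteriors tends to zero with $(\alpha,\beta)$, uniformly in $(a,b)$. Posterior means of a bounded function are therefore close in $L^2$. Truncation extends this to $U$ and $G$, since conditional expectation contracts $L^2$. Hence both mmse functions are continuous, and $I$ is $C^1$ on the closed quadrant.

The function $\operatorname{mmse}_G(0,s)$ is nonincreasing, starts at $\mathbb E\|G\|^2$, and is at most $\dim(G)/s$. Its average over $[0,s]$ is $2I_G(s)/s$. This proves the first assertions.

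Now let $\phi(\theta)=I(\theta s,(1-\theta)s)$ and $\Delta=\operatorname{diag}(\mathrm{Id},-\mathrm{Id})$. The difference of two posterior samples has mean zero and covariance $2C$, so $\mathbb E[\Xi^2\mid O_{a,b}]=4\operatorname{tr}(C\Delta C\Delta)$. Equation 3 gives, for $0<\theta<1$,

$$\phi''(\theta)=-\tfrac{s^2}2\,Q\big(\theta s,(1-\theta)s\big).$$

Also $\phi(1)=I_U(s)$, $\phi(0)=I_G(s)$ and $\phi'(0)=\frac s2\operatorname{mmse}_U(0,s)-sI_G'(s)$. Equation 7 is Taylor's formula $\phi(1)=\phi(0)+\phi'(0)+\int_0^1(1-\theta)\phi''(\theta)\,d\theta$. □

### B.2 Proof of Theorem 2

Let $U$ and $G$ be the centered versions of $\eta(X)$ and $g(X)$. The residual $f_Y-\eta(X)$ is orthogonal to all square-integrable functions of $X$ and the noise. Therefore

$$S_g(s)-S_\eta(s)=\operatorname{mmse}_U(0,s)-\operatorname{mmse}_U(s,0).$$

The last term is $2I_U'(s)$, so equation 7 becomes

$$\frac{S_g(s)-S_\eta(s)}s=2\,\frac d{ds}\,\frac{I_G(s)-I_U(s)}s+\int_0^1(1-\theta)\,Q\big(\theta s,(1-\theta)s\big)\,d\theta .$$

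The right side is at least $2(I_G(s)/s)'$, which is nonpositive and integrates to $-P(g)$. Hence

$$\int_0^\infty\big(S_\eta(s)-S_g(s)\big)_+\frac{ds}s\le P(g),\tag{8}$$

and $\mathcal A(g)$ is well defined. Integrating gives the exact identity

$$\mathcal A(g)=V-P(g)+\int_0^\infty\!\!\int_0^1(1-\theta)\,Q\big(\theta s,(1-\theta)s\big)\,d\theta\,ds.\tag{9}$$

**Part (i).** We have $S_{cg}(s)=S_g(c^2s)$ and $S_\eta(0^+)-S_\eta(\infty)=V$. Adding and subtracting $S_\eta(c^2s)$ and using equation 4 gives

$$\mathcal A(cg)=\mathcal A(g)-V\log c^2 .$$

It therefore suffices to treat $P(g)=V$, where equation 9 gives $\mathcal A(g)\ge0$.

**Part (ii).** Suppose that $P(g)=V$ and $\mathcal A(g)=0$. Then $Q(a,b)=0$ for some $a,b>0$. Every posterior has a positive density with respect to the prior, so $\Xi=0$ almost surely for four independent *prior* samples. By continuity, $\Xi$ vanishes on all quadruples from the support of $(U,G)$.

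Averaging over the second and fourth samples gives $\langle u,u'\rangle=\langle z,z'\rangle$ for all $(u,z)$ and $(u',z')$ in this support. Thus $u\mapsto z$ extends to a linear isometry on the span of these $u$. Conversely, an isometric copy of $\eta$ gives the same observation up to pure-noise coordinates, so its excess area is zero.

**Part (iii).** Let $a+b=s$. For a support point $(u_i,z_i)$, put $t_i=(\sqrt a\,u_i,\sqrt b\,z_i)$, so that $\|t_i\|^2\le sB$. Its likelihood ratio against pure noise is $L_i(o)=\exp(\langle t_i,o\rangle-\|t_i\|^2/2)$. Let $\bar L$ be the prior average of these ratios, and let $\mathbb E_0$ average over pure noise.

The joint density of four posterior samples, relative to four prior samples, is

$$\mathbb E_0\Big[\bar L^{-3}\prod_{i=1}^4L_i\Big]\ \ge\ \exp\Big(-\tfrac12\sum_i\|t_i\|^2-3\,\mathbb E_0\log\bar L\Big)\ \ge\ e^{-2sB}.$$

Both steps use Jensen's inequality, the second with $\mathbb E_0\bar L=1$. Hence $Q(a,b)\ge e^{-2sB}Q(0,0)$, and equation 9 gives $\mathcal A(g)\ge Q(0,0)/(4B)$. Finally, with $C$ the prior covariance,

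$$Q(0,0)=\operatorname{tr}(C\Delta C\Delta)=\mathbb E\big(\langle U_1,U_2\rangle-\langle G_1,G_2\rangle\big)^2.\qquad\square$$

### B.3 Proof of Corollary 4

Constant encoders have infinite objective. For any other encoder, the head's risk is at least $S_g(s)$, so

$$\mathcal J_\lambda\ \ge\ \mathcal A(g)+\lambda P(g)\ \ge\ V\log\frac V{P(g)}+\lambda P(g)\ \ge\ V\log\lambda+V .$$

The last two inequalities are both tight exactly when $P(g)=V/\lambda$ and $g$ is as in Theorem 2(ii). This means $g(X)=m_Y$ with $\lambda\|m_u-m_v\|^2=d_{\mathcal T}(u,v)$, which is feasible for $n\ge K-1$.

Since the $f_k$ are affinely independent, the first inequality is then tight exactly when $g$ is centered and the head outputs the posterior for almost every $s$. The posterior is the softmax of $s(\langle m_k,h_s\rangle-\frac12\|m_k\|^2)$. This head is available, and softmax determines logits up to a common term. □

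## C Proof of Theorem 5

### C.1 Proof of Theorem 5(i)

Consider the concatenated encoder $\tilde g=(\sqrt\gamma\,\eta,\ g)$, whose energy is at most $(\gamma+1)V$. At level $s$, let $\tilde\mu$ be the posterior mean of $f_Y$ given both noisy blocks, and $\mu$ its posterior mean given only the first. Put

$$D(s)^2=\mathbb E\|\mu-\tilde\mu\|^2=S_\eta(\gamma s)-S_{\tilde g}(s).$$

By Theorem 2,

$$\int_0^\infty D(s)^2\,\frac{ds}s=\mathcal A(\sqrt\gamma\,\eta)-\mathcal A(\tilde g)\le V\log(1+1/\gamma).$$

Let $r_k(z)$ be the root-mean-square distance from $z$ to its $k$ nearest faithful prototypes. It is a minimum of $1$-Lipschitz functions, hence $1$-Lipschitz. The bias–variance decomposition gives $R^k_{\tilde g}(s)=S_{\tilde g}(s)+\|r_k(\tilde\mu)\|_{L^2}^2$ and

$$R^k_\eta(\gamma s)=S_\eta(\gamma s)+\|r_k(\mu)\|^2_{L^2}\le S_{\tilde g}(s)+D^2+\big(\|r_k(\tilde\mu)\|_{L^2}+D\big)^2 .$$

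The triangle inequality in $\mathbb R^3$ yields $\sqrt{R^k_\eta(\gamma s)}\le\sqrt{R^k_{\tilde g}(s)}+\sqrt2\,D(s)$. Since $R^k_{\tilde g}\le R^k_g$, the claim follows. □

### C.2 Conventions & Notation for Part (ii)

We let the faithful classifier imitate the competitor. Imitation is cheap when the ancestors of $Y$ that the competitor gets right have low entropy (Lemma 9). Integrated over noise levels, that entropy is controlled by the competitor's energy (Lemma 10).

Center $g$ and write $R=R^1$. Root the tree at a class $o$ minimizing $\mathbb E\,d_{\mathcal T}(Y,o)$. Let $\rho(v)=d_{\mathcal T}(o,v)$, and let $\mathcal P(v)$ be the set of edges from $o$ to $v$. Two independent classes are at expected distance $2V$, so

$$V\le\mathbb E\rho(Y)\le2V.\tag{10}$$

Fix $s$ and put

$$\varepsilon=\gamma^{-1/5},\qquad t=\gamma s,\qquad\tau=\varepsilon^3/s,\qquad\delta=\varepsilon^4/s .$$

We may subdivide edges freely. Doing so replaces the prototypes by an isometric copy, and so only appends pure-noise coordinates. Subdivide so that every point whose depth is a multiple of $\delta$ is a vertex, called a *grid vertex*.

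Let $\hat Y$ be the optimal prediction from $g$ at level $s$, and put $a_e(x)=\Pr(e\in\mathcal P(\hat Y)\mid X=x)$. Let $O=f_Y+Z'/\sqrt t$, with independent noise. Let $(X',Y',\hat Y')$ be a conditionally independent copy of $(X,Y,\hat Y)$ given $O$.

For $\theta\in(0,1)$, the edges $e\in\mathcal P(Y)$ with $a_e(X)\ge\theta$ form an initial segment of that path. If $\rho(Y)\ge\tau$, let $N_\theta$ be the deepest grid vertex on this segment, possibly $o$. Otherwise let $N_\theta=o$. Thus $N_\theta$ is a function of $X$. Finally, write

$$p=\Pr(\rho(Y)\ge\tau),\qquad\hat p=\Pr(\rho(\hat Y)\ge\delta),\qquad L=\mathbb E\big[\mathbf 1_{\rho(Y)\ge\tau}\log(1+\rho(Y)/\delta)\big].$$

### C.3 Lemmas

**Lemma 8 (Imitation).**

$$\tfrac12\big(R_\eta(t)-R_g(s)\big)\le\mathbb E\sum_{e\in\mathcal P(Y)\setminus\mathcal P(Y')}w_e\big(a_e(X)-a_e(X')\big).$$

*Proof.* The copy $\hat Y'$ is a randomized prediction from $O$. By exchangeability, $R_\eta(t)\le\mathbb E\,d_{\mathcal T}(Y,\hat Y')=\mathbb E\,d_{\mathcal T}(Y',\hat Y)$.

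Expand $d_{\mathcal T}(u,v)=\rho(u)+\rho(v)-2\sum_{e\in\mathcal P(u)\cap\mathcal P(v)}w_e$. The classes $Y$ and $Y'$ have the same law, and $\hat Y$ is independent of $X'$ given $X$. So the left side of the claim is at most

$$\mathbb E\sum_{e\in\mathcal P(Y)\setminus\mathcal P(Y')}w_ea_e(X)-\mathbb E\sum_{e\in\mathcal P(Y')\setminus\mathcal P(Y)}w_ea_e(X).$$

Exchange $X$ and $X'$ in the second term. □

**Lemma 9 (Recovering an ancestor).** *For $N=N_\theta$, the expected length of $\mathcal P(N)\setminus\mathcal P(Y')$ is at most $\frac4t\big(H(N)+2p\big)$.*

*Proof.* Fix a grid vertex $u\ne o$ with $q_u=\Pr(N=u)>0$, and let $0<r\le\rho(u)$. Let $B_r$ be the set of classes whose root paths avoid the last stretch of length $r$ of $\mathcal P(u)$. On $\{N=u\}$, the length in question is at least $r$ exactly when $Y'\in B_r$.

Subdivide at the start of this stretch. Let $\xi$ be the inner product of $O$ with the unit vector that has coordinates $\sqrt{w_e/r}$ on the stretch. Then $\xi$ is Gaussian with variance $1/t$, with mean $\sqrt r$ given $N=u$ and mean $0$ given $Y\in B_r$. Call these two densities $\varphi_1$ and $\varphi_0$. We have

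$$\begin{aligned}\Pr(N=u,\,Y'\in B_r)&=\mathbb E\big[\Pr(N=u\mid O)\Pr(Y\in B_r\mid O)\big]\\&\le\mathbb E\min\big\{\Pr(N=u\mid\xi),\ \Pr(Y\in B_r\mid\xi)\big\}\\&\le\int\sqrt{q_u\varphi_1\varphi_0}=\sqrt{q_u}\,e^{-tr/8}.\end{aligned}$$

The second line bounds a product by a minimum and applies Jensen's inequality. The probability is also at most $q_u$. Integrating the smaller bound over $r>0$ gives $\frac4tq_u(\log\frac1{q_u}+2)$. Sum over $u$, using $\sum_{u\ne o}q_u\le p$. □

The next proof uses reverse hypercontractivity to strengthen Fano's inequality, an idea of Liu et al. (2020). Write $J(s)=2I_G(2s)-I_G(4s)$, with $G=g(X)$.

**Lemma 10 (Entropy of correct ancestors).**

$$H(N_\theta)\le J(s)+2\hat p+4L+4p\log(1/\theta).$$

*Proof.* Write $N=N_\theta$. Let $h,h'$ be conditionally independent observations of $g(X)$ at level $2s$. Together they are equivalent to one observation at level $4s$. Hence

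$$J(s)=I(h;h')\ge I(h;N)-H(N\mid h')=H(N)-2H(N\mid h).\tag{11}$$

Adding independent noise of variance $1/(2s)$ to $h$ produces an observation at level $s$. Let $\alpha_u(h)$ be the probability that the competitor's rule then outputs a class at or below $u$. For a grid vertex $u$ of depth $j\delta$ with $j\ge1$, put $b_u=\alpha_u/(j(j+1))$. Put $b_o=1$.

Vertices of equal depth have disjoint subtrees, so $\mathbb E\sum_{u\ne o}b_u(h)\le\hat p$. Predicting $N$ with probabilities proportional to $b_u(h)$ gives

$$H(N\mid h)\le\mathbb E\log\Big(1+\sum_{u\ne o}b_u(h)\Big)+\mathbb E\log\frac1{b_N(h)}\le\hat p+\mathbb E\log\frac1{b_N(h)}.$$

Suppose $N(x)=u\ne o$. Given $X=x$, the rule outputs a class at or below $u$ with probability at least $\theta$. Equation 5 then gives

$$\mathbb E\big[\log(1/\alpha_u(h))\mid X=x\big]\le2\log(1/\theta).$$

Moreover, $j(j+1)\le(1+\rho(Y)/\delta)^2$, and $N\ne o$ requires $\rho(Y)\ge\tau$. Thus $H(N\mid h)\le\hat p+2L+2p\log(1/\theta)$. Substitute this into equation 11. □

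**Lemma 11.** $\hat p\le3\Pr(\rho(Y)\ge\delta/4)$.

*Proof.* The posterior risk of $\hat Y$ is at most that of $o$. Expanding distances as in Lemma 8 gives $\rho(\hat Y)\le2\,\mathbb E[\min\{\rho(Y),\rho(\hat Y)\}\mid h_s]$. On $\{\rho(\hat Y)\ge\delta\}$, it follows that

$$\tfrac12\le\mathbb E\big[\min\{\rho(Y)/\delta,1\}\mid h_s\big]\le\tfrac14+\tfrac34\Pr\big(\rho(Y)\ge\delta/4\mid h_s\big).$$

The last probability is therefore at least $1/3$ on this event. Take expectations. □

### C.4 Proof of Theorem 5(ii)

We split the expectation in Lemma 8 according to the depth of $Y$. Each part gets a nonnegative upper bound, which we integrate against $ds/s$.

**Shallow classes.** Let $\beta(x)=\min\{1,\sqrt s\,\|g(x)\|\}$. This bounds the total variation between pure noise and the law of $h_s$ given $X=x$. Hence $a_e(X)-a_e(X')\le\beta(X)+\beta(X')$, and the event $\{\rho(Y)<\tau\}$ contributes at most

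$$\mathbb E\big[\rho(Y)\mathbf 1_{\rho(Y)<\tau}\,(\beta(X)+\beta(X'))\big].$$

Since $X'$ has the law of $X$, Hölder's inequality bounds the integral of this by

$$2\Big(\int_0^\infty\mathbb E\big[(s\rho(Y))^{3/2}\mathbf 1_{s\rho(Y)<\varepsilon^3}\big]\frac{ds}{s^2}\Big)^{2/3}\Big(\int_0^\infty\mathbb E\beta(X)^3\frac{ds}{s^2}\Big)^{1/3}.$$

The two inner integrals equal $2\varepsilon^{3/2}\mathbb E\rho(Y)$ and $3P(g)$. By equation 10, the whole expression is at most $8\varepsilon V$.

**Deep classes.** On $\{\rho(Y)\ge\tau\}$, drop $-a_e(X')$ and write $a_e(X)=\int_0^1\mathbf 1_{a_e(X)\ge\theta}\,d\theta$. For each $\theta$, stopping the initial segment at $N_\theta$ removes a length of at most $\delta$. Apply Lemmas 9 and 10, and use $\int_0^1\log(1/\theta)\,d\theta=1$. The contribution is at most

$$\delta p+\frac4t\big(J(s)+2\hat p+4L+6p\big).\tag{12}$$

Equation 4, Lemma 7, equation 10 and Lemma 11 give

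$$\int_0^\infty J\,\frac{ds}{s^2}=2P(g)\log2\le2V,\qquad\int_0^\infty p\,\frac{ds}{s^2}=\frac{\mathbb E\rho(Y)}{\varepsilon^3}\le\frac{2V}{\varepsilon^3},\qquad\int_0^\infty\hat p\,\frac{ds}{s^2}\le\frac{24V}{\varepsilon^4}.$$

The substitution $x=s\rho(Y)/\varepsilon^3$ gives

$$\int_0^\infty L\,\frac{ds}{s^2}=\frac{\mathbb E\rho(Y)}{\varepsilon^3}\int_1^\infty\log\Big(1+\frac x\varepsilon\Big)\frac{dx}{x^2}\le\frac{2V}{\varepsilon^3}\Big(1+\log\frac2\varepsilon\Big)\le\frac{4V}{\varepsilon^4}.$$

Since $\delta=\varepsilon^4/s$ and $1/t=\varepsilon^5/s$, expression 12 integrates against $ds/s$ to at most

$$2\varepsilon V+4(2+48+16+12)\,\varepsilon V=314\,\varepsilon V .$$

**Conclusion.** By Lemma 8, the positive part of $R_\eta(\gamma s)-R_g(s)$ has area at most $2(8+314)\varepsilon V\le650\,V\gamma^{-1/5}$.

For the last assertion, note that $R_\eta$ decreases from $\mathbb E\rho(Y)\ge V$ to $0$. Equation 4 gives

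$$\int_0^\infty\big(R_g(s)-R_\eta(2\gamma s)\big)\frac{ds}s\ \ge\ V\log2-650\,V\gamma^{-1/5}.$$

This is nonnegative once $\gamma\ge(650/\log2)^5$. □

## D Proof of Theorem 6

For $F$, the squared error between prototypes equals taxonomic distance, so the first assertion is the width identity of §A.

For the second, fix a prior $\pi$ and $\kappa>0$. Apply Lemma 7 to the centered versions of $U=\sqrt\kappa\,f_Y$ and $G=m_Y$. Write $I_F,I_M$ for the information curves of the two layouts, and $S_M$ for the risk of the encoder $y\mapsto m_y$. Dropping $Q\ge0$ from equation 7 gives

$$\frac{I_F(\kappa s)}s\le\frac{I_M(s)}s-I_M'(s)+\frac\kappa2\,S_M(s).$$

Lemma 7 gives $\int_0^\infty I_M'\,d\sqrt s=\frac12\mathcal Z_\pi(M)$. Integration by parts gives $\int_0^\infty I_M(s)s^{-1}\,d\sqrt s=\mathcal Z_\pi(M)$. The boundary terms vanish because $I_M(s)$ is $O(s)$ and at most $\log K$. The same holds for $F$, so

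$$\sqrt\kappa\,\mathcal Z_\pi(F)\le\tfrac12\mathcal Z_\pi(M)+\frac\kappa2\int_0^\infty S_M\,d\sqrt s\le\omega(F)+\frac\kappa2\,\mathcal W(M,\psi).$$

The last step uses equation 6 and the fact that $f_{\psi_s}$ is an estimator of $f_Y$. Take the supremum over $\pi$, apply equation 6 again, and choose $\sqrt\kappa=2/c_0$. This gives $\mathcal W(M,\psi)\ge\frac12c_0^2\,\omega(F)$. □

## E Proof of Proposition 3

**Part (i).** For any layout, the union bound and a two-point test show that the least error probability is

$$\exp\big(-s\min_{u\ne v}\|m_u-m_v\|^2/8+o(s)\big).$$

Since $S\le R^1\le2S$, the risk $S$ has the same exponent. Energy fixes the average squared distance between prototypes, so only the regular simplex maximizes the smallest one.

**Part (ii).** Here $V=\frac32-\frac1K$. A wrong class costs $2$, and a wrong superclass costs a further $2$. In the faithful layout, a linear projection sends the two superclasses to points at distance $\sqrt2$. The testing bound in the proof of Lemma 9 therefore gives $S_\eta(s)\le1+e^{-s/4}$.

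For the simplex, Fano's inequality shows that any prediction is correct with probability at most $(s+1)/\log K$. By symmetry, an incorrect posterior sample is uniform over the other classes. Hence

$$S_g(s)\ge V\Big(1-\frac{s+1}{\log K}\Big).$$

The range $1\le s\le\log K$ thus contributes at least $\frac12\log\log K-O(1)$ to $\mathcal A(g)$. By equation 8, the remaining range contributes at least $-V$. □

**The simplex under hard decisions.** In the same example, the simplex is isometric to $K$ orthogonal vectors of equal squared norm at most $3$. The noisy features of each superclass then have $\chi^2$-divergence at most $2e^{3s}/K$ from pure noise. For $s\le\frac1{20}\log K$, every rule therefore misses the superclass with probability at least $\frac12-o(1)$. With Fano's bound, this gives $R^1_g(s)\ge2.9-o(1)$.

On the other hand, $R^1_\eta(s)\le2S_\eta(s)\le2.5$ for $s\ge6$. If the roles of $\eta$ and the simplex are exchanged in Theorem 5, both integrals (with $k=1$) diverge as $K\to\infty$, for every fixed $\gamma$.
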